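# Fields That Percolate to Trees: Approximate Inference with Arbitrary Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an MCMC algorithm for discrete graphical models whose cost depends on the treewidth of a random subgraph rather than that of the whole graph. Scale each factor to have maximum one, write its minimum as $1-p$, and retain it with probability $1-(1-p)^6$. Suppose the retained factors have treewidth at most $w$ with probability at least one half. We prove that the partition function and the marginals can then be approximated to relative error $\epsilon$, and approximate samples drawn, in time $N^{O((w+1)\log n)}\epsilon^{-O(1)}$, where $n$ is the number of variables and $N$ is the input length. Degrees, arities and potentials are unrestricted, and hard constraints are allowed. Tree-like models, weakly coupled models and many combinations of the two are thus tractable in quasi-polynomial time for a common reason. We also show that tree sampling cannot achieve this bound, and that the retention probabilities are optimal up to a constant factor under a standard complexity assumption.

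## 1 INTRODUCTION

There are two classical reasons for inference in a graphical model to be tractable. The graph may be close to a tree, in which case the potentials can be arbitrary (Lauritzen and Spiegelhalter 1988). Or the potentials may be weak, in which case the graph can have large treewidth (Dobrushin 1968, van den Berg and Maes 1994, Chen, Liu and Vigoda 2021). Tree sampling (Hamze and de Freitas 2004), hot coupling (Hamze and de Freitas 2005) and cutset sampling (Bidyuk and Dechter 2007) try to profit from both, by treating a tree exactly and leaving the remaining interactions to Monte Carlo. They raise a basic question: how close to a tree must a field be for such a combination to be provably efficient?

Existing guarantees answer this only in part. Structural bounds for Gibbs sampling are exponential in the cutwidth or treewidth of the whole graph, and they deteriorate as the potentials become extreme (Berger, Kenyon, Mossel and Peres 2005, Eppstein and Frishberg 2021, Chen 2023). Block analyses start from a fixed family of tractable blocks that influence one another weakly (Mossel and Sly 2009).

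In this paper we show that it is enough for the field to be tree-like *after percolation*, with each factor surviving with probability comparable to its strength. No decomposition of the model has to be supplied, and the separators may differ from one percolation sample to the next. We know of no earlier guarantee of this kind that allows arbitrary potentials.

Several ingredients are borrowed. We use the representation of Edwards and Sokal (1988) and the exchange of clusters between two samples (Chayes, Machta and Redner 1998, van den Berg and Gandolfi 2013), in the spirit of the canonical paths of Jerrum and Sinclair (1989). The sampler is a form of simulated tempering (Marinari and Parisi 1992), with weights learned as in Jerrum, Sinclair and Vigoda (2004). The new parts are the state space, which consists of stacks of random separators, and a recursion that uses only six percolation samples at a time, whatever its depth.

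## 2 SEPARATOR TEMPERING

### 2.1 MODEL SPECIFICATION

Let $V$ be a set of $n\ge2$ variables with values in $\{1,\dots,q\}$, $q\ge 2$. The target is

$$\pi(x)=\frac1Z\prod_{a=1}^m\psi_a(x),$$

where the factor $\psi_a\ge0$ depends only on the variables in its scope. Observations enter as unary factors. The factors are given as tables of rationals, and $N\ge\max(n,q,m)$ bounds the length of the input.

Scale each factor so that $\max\psi_a=1$, and discard constant factors. The *strength* of a factor is $p_a=1-\min\psi_a$. Thus

$$\psi_a=1-p_a+p_a\,g_a,\qquad 0\le g_a\le1 .$$

A hard constraint has strength one.

We identify a set of factors $F$ with the graph on $V$ in which the scope of each factor of $F$ is a clique. We write $F-S$ for this graph with the vertices of $S$ deleted. Isolated vertices count as components. A *layer* is a random set of factors that contains each $a$ independently with probability $p_a$. Our only assumption is the following.

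> **Condition (W).** The union $H$ of six independent layers has treewidth at most $w$ with probability at least $1/2$.

The integer $w$ is an input to the algorithm. A suitable value can be found by simulation, since treewidth at most $w$ can be tested in time $n^{O(w+1)}$ (Arnborg, Corneil and Proskurowski 1987).

Until Theorem 2 we assume that $g_a\ge e^{-\ell}$ for an integer $\ell=N^{O(1)}$, and we put $T=m\ell$. The proof of Theorem 2 removes this assumption.

### 2.2 SEPARATORS OF THE PERCOLATED GRAPH

We use a standard recursive decomposition. The *boundary* $\partial K$ of a set $K$ consists of the vertices outside $K$ that have a neighbour in $K$.

**Lemma 1** *Let $H$ have treewidth at most $w$. In time $n^{O(w+1)}$ one can compute a canonical hierarchy of connected sets $K$, called pieces, with separators $X(K)\subseteq K$, as follows. The pieces of depth $0$ are the components of $H$. The children of $K$ are the components of the graph induced on $K\setminus X(K)$. Every piece has depth at most $\log_2n$ and satisfies $|\partial K|\le4w+4$ and $|X(K)|\le2w+2$.*

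**Proof:** See appendix.

A *pattern* is a tuple $\tau=(d,D,X,u)$, where $0\le d\le\log_2n$ is an integer, $D,X\subseteq V$ have sizes at most $4w+4$ and $2w+2$, and $u\in V$ is the *marked vertex*. There are at most $M=(n+1)^{6w+8}$ patterns. Let

$$\mathcal P(H)=\{(\text{depth of }K,\ \partial K,\ X(K),\ u):\ K\text{ a piece of }H,\ u\in K\}.$$

The algorithm first selects a list $\mathcal L$ of patterns that are not too rare, using the threshold $\eta=1/(8M)$ (Figure 1).

### 2.3 SEPARATOR TEMPERING ALGORITHM

As in tree sampling, we break the graph by conditioning. To change the conditioning values, we gradually switch off the adjacent factors, change the values, and switch the factors on again. While this happens the same procedure may be applied to smaller pieces, so the sampler keeps a stack.

A *stack* $\sigma$ is a sequence of frames. It has a height $|\sigma|$, a set $S(\sigma)$ of clamped variables, and an exponent $t_a(\sigma)$ for each factor. The empty stack clamps nothing and has all exponents equal to one. A pattern $\tau=(d,D,X,u)$ *fits* $\sigma$ if

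$$\tau\in\mathcal L,\qquad d=|\sigma|,\qquad D\subseteq S(\sigma).$$

In that case we may append a frame $(\tau,c,t)$ with $t\in\{0,1/T,\dots,1\}$. It clamps $X'=X\setminus S(\sigma)$ to the values $c$, and multiplies by $t$ the exponent of every factor whose scope meets $X'$. When $t=0$ we require $c$ to be the all-ones vector $\mathbf 1$. Heights are at most $h=\lfloor\log_2n\rfloor+1$, so the number of stacks is $Q=N^{O((w+1)\log n)}$.

For a global annealing parameter $s\in[0,1]$ and a configuration $x$ that agrees with the clamps of $\sigma$, put

$$\omega^s_\sigma(x)=\prod_a\left(1-p_a+p_a\,g_a(x)^{s\,t_a(\sigma)}\right).$$

Let $Z^s_\sigma$ be the sum of these weights, and let $\pi_\sigma=\omega^s_\sigma/Z^s_\sigma$.

The states of the sampler are the pairs $(\sigma,x)$. There are two kinds of neighbours, and the relation is symmetric.

1. *Clamping.* The state $(\sigma,x)$ is a neighbour of $(\sigma+(\tau,x_{X'},1),\,x)$.
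2. *Tempering.* A state whose last frame has $t>0$ is a neighbour of the state obtained by lowering that $t$ by $1/T$. If $t$ becomes $0$, then $c$ and $x_{X'}$ are reset to $\mathbf 1$. The other coordinates of $x$ do not change.

A state has at most one neighbour with any given stack. Given estimates $\hat Z_\sigma$, the *tempering chain* is the following Metropolis chain with target proportional to $\omega^s_\sigma(x)/\hat Z_\sigma$. With probability $1/2$ it stays put. Otherwise it picks a uniformly random stack and proposes the neighbour with that stack, if there is one.

---

**Separator tempering**

Select patterns

- Let $\mathcal L$ be the set of all patterns.
- For each $\tau\in\mathcal L$, use fresh samples of $H$ to estimate, within $\eta/2$, the probability that $H$ has treewidth at most $w$ and $\tau\in\mathcal P(H)\subseteq\mathcal L$.
- If some estimate is below $3\eta/2$, delete one such $\tau$ and return to the previous step.

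Initialize

- Set $\hat Z_\sigma=q^{\,n-|S(\sigma)|}$ for every stack $\sigma$.

for $s=0,\ 1/T,\ \dots,\ 1-1/T$

- Draw samples $(\sigma,x)$ from independent runs of the tempering chain.
- Multiply each $\hat Z_\sigma$ by the average of $\omega_\sigma^{s+1/T}(x)/\omega^s_\sigma(x)$ over the samples with stack $\sigma$.

Output

- Return $\hat Z_\emptyset$. To sample, repeat runs at $s=1$ until one ends with the empty stack, and return its $x$.

Figure 1: Separator tempering.

---

## 3 THEORETICAL JUSTIFICATION

The main task is to bound the relaxation time of the tempering chain. There are two difficulties. First, a pattern describes a true separator only with small probability, and we cannot afford to pay for this at each of $T$ tempering steps. Second, each level of the recursion introduces new samples of the model. If their random edges accumulated, we would need order $\log n$ layers, which would exclude even ordinary high-temperature models.

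Throughout this section $s$ is fixed, and the estimates used to select $\mathcal L$ are assumed accurate. A *double layer* is the union of two independent layers. Our first tool says that after seeing a pattern, we may keep one double layer, redraw the other two, and still have a fair chance of seeing it again. Put $\theta=\eta/(6M)$.

**Lemma 2** *Let $A_1,A_2,A_3$ be independent double layers. There is a set $\mathcal G$ of triples, and for each $\tau\in\mathcal L$ a family $\mathcal C_\tau$ of sets of factors that is closed under taking subsets, such that:*

*(a) $\Pr(\mathcal G)\ge1/8$. If a triple in $\mathcal G$ has union $H$, then $H$ has treewidth at most $w$, $\mathcal P(H)\subseteq\mathcal L$, and all three members of the triple belong to $\mathcal C_\tau$ for every $\tau\in\mathcal P(H)$.*

*(b) $\Pr(A_1\in\mathcal C_\tau)\ge\eta/2$ for every $\tau\in\mathcal L$.*

*(c) Every $A\in\mathcal C_\tau$ has a superset $\bar A$ with*

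$$\Pr\big((\bar A,A_2,A_3)\in\mathcal G,\ \ \tau\in\mathcal P(\bar A\cup A_2\cup A_3)\big)\ge\theta .$$

**Proof:** See appendix.

Next we attach random edges to the samples. For $x$ agreeing with the clamps of $\sigma$, let

$$\nu_\sigma(x,F)\ \propto\ \prod_{a\notin F}(1-p_a)\prod_{a\in F}p_a\,g_a(x)^{s\,t_a(\sigma)} .$$

The marginal of $x$ is $\pi_\sigma$. We use two elementary properties.

* **Thinning.** Given $x$, the factors belong to $F$ independently, each with probability at most $p_a$. So $F$ can be generated by taking a layer independent of $x$ and deleting its factors independently with suitable probabilities. We call this *thinning the layer by $x$*.
* **Small steps.** If two stacks differ by one tempering move, then the two laws of the unclamped variables and $F$ are within a factor $e$ of each other. Indeed, the ratio of the unnormalized weights lies in $[e^{-m\ell/T},1]$.

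Suppose $\tau=(d,D,X,u)$ fits $\sigma$, and write $S=S(\sigma)$. The *family* of $(\sigma,\tau)$ consists of $\sigma$ and all its *extensions* $\sigma+(\tau,c,t)$. Let $U(F)$ be the union of the components of $F-S$ that meet $X\cup\{u\}$.

Let $\sigma_1,\sigma_2$ belong to this family, or let both equal an arbitrary stack $\sigma$. A *swap rule* for them assigns to each $F$ a union $C(F)$ of components of $F-S$, which must contain $X\setminus S$ if $\sigma_1\ne\sigma_2$. To *swap* $(x,F)$ and $(y,F')$, put $C=C(F\cup F')$, exchange the values on $C$, and exchange the membership of all factors that meet $C$. The first configuration becomes $x[C\leftarrow y]$, which equals $y$ on $C$ and $x$ elsewhere.

**Lemma 3** *Swapping preserves $F\cup F'$ and carries $\nu_{\sigma_1}\otimes\nu_{\sigma_2}$ to $\nu_{\sigma_2}\otimes\nu_{\sigma_1}$.*

**Proof:** See appendix.

Now fix a function $f$ on states, and define

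$$\mathcal E=\sum\min\{\pi_\sigma(x),\pi_{\sigma'}(x')\}\,\big(f(\sigma,x)-f(\sigma',x')\big)^2,$$

where the sum is over unordered pairs of neighbours. We write $\mathbb E[\,\cdot\,;\,E]$ for an expectation restricted to the event $E$. The cost of a local swap at height $j$ is

$$\Gamma_j=\max\ \mathbb E\Big[\big(f(\sigma_1,x)-f(\sigma_2,x[C\leftarrow y])\big)^2;\ F\cup F'\in\mathcal C_\tau\Big].\tag{1}$$

Here $(x,F)\sim\nu_{\sigma_1}$ and $(y,F')\sim\nu_{\sigma_2}$ are independent. The maximum is over stacks $\sigma$ of height $j$, patterns $\tau$ that fit $\sigma$, members $\sigma_1,\sigma_2$ of their family, and swap rules with $C(\cdot)\subseteq U(\cdot)$. No pattern has depth $h$, and we set $\Gamma_h=0$.

Larger swaps can be made one component at a time. Say that a set of factors $G$ *covers* a set $W$ of unclamped variables, for the stack $\sigma$, if each $u\in W$ is the marked vertex of some $\tau$ that fits $\sigma$ and has $G\in\mathcal C_\tau$. This property passes to subsets of $G$.

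**Lemma 4** *Let $\sigma$ have height $j$. Let $(x,F)\sim\nu_\sigma$, $(y,F')\sim\nu_\sigma$ and a random set $R$ be independent. Let $W$ be a union of components of $(F\cup F')-S(\sigma)$ that is determined by $F\cup F'$ and $R$. Then*

$$\mathbb E\Big[\big(f(\sigma,x)-f(\sigma,x[W\leftarrow y])\big)^2;\ F\cup F'\text{ covers }W\Big]\le n^2M\,\Gamma_j .$$

**Proof:** See appendix.

The central step simulates a swap at one height by tempering moves and swaps at the next height. All intermediate configurations are built from one reference sample and one conditioned draw of layers, so the factor $1/\theta$ is paid only once. The deeper swaps are arranged to use only newly drawn edges, so layers do not accumulate.

**Proposition 1** *For $0\le j<h$,*

$$\Gamma_j\le\frac{4e\,(3T+4)^2}{\theta}\left(\mathcal E+n^2M\,\Gamma_{j+1}\right).$$

**Proof:** See appendix.

**Theorem 1** *Assume (W), and suppose that each $\hat Z_\sigma$ is within a factor $2$ of $Z^s_\sigma$. Then the tempering chain has relaxation time $N^{O((w+1)\log n)}$.*

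**Proof:** See appendix.

Annealing supplies the required estimates, and we arrive at the main result.

**Theorem 2** *There is a randomized algorithm with the following guarantee. Its input is a graphical model with arbitrary nonnegative factors, an integer $w$ for which (W) holds, and $\epsilon\in(0,1/2)$. It runs in time*

$$N^{O((w+1)\log n)}\,\epsilon^{-O(1)},$$

*with absolute implied constants. With probability at least $1-\epsilon$ it returns $\hat Z$ with $e^{-\epsilon}Z\le\hat Z\le e^{\epsilon}Z$. If $Z>0$, it also estimates all single-variable marginals with the same guarantee, and returns a sample whose law is within total variation distance $\epsilon$ of $\pi$.*

**Proof:** See appendix.

In particular, approximate inference takes quasi-polynomial time whenever $w$ is polylogarithmic.

## 4 EXAMPLES AND LIMITS

Condition (W) always holds with $w$ equal to the treewidth of the model. It also holds with $w=O(\log n)$ for every pairwise model in which the strengths of the binary factors at each variable sum to at most $1/7$. The following class combines the two situations by placing a latent tree above a weakly coupled field.

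**Proposition 2** *Consider a pairwise model whose variables are divided into hubs and sites. The hubs form a tree, and each site is attached to one hub. Unary factors, factors on the edges of the tree, and factors between a site and its hub are arbitrary. All other factors join two sites. If these sites have different hubs, the route of the factor is the tree path between the two hubs. Suppose that*

* *the site–site factors at each site have total strength at most $1/7$, and*
* *the factors whose routes visit any given hub have total strength at most $b$.*

*Then (W) holds with $w=O(b+\log n)$.*

**Proof:** See appendix.

Such a model can have polynomially large treewidth, unbounded degrees, hard constraints and correlations that do not decay, all at once. The algorithm is not told which variables are hubs.

The next result shows that a different sampler was needed, and indicates how far Theorem 2 could be improved.

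**Proposition 3**

*(a) There are Ising models with a fixed coupling and treewidth $2$ on which every sampler that resamples induced forests, chosen independently of the state, needs $e^{\Omega(n)}$ steps to mix.*

*(b) Let $0<\kappa<1/2$. If Theorem 2 held with retention probabilities $1-(1-p_a)^\kappa$ in place of $1-(1-p_a)^6$, then NP would have randomized quasi-polynomial time algorithms.*

*(c) Under the randomized exponential time hypothesis, the running time for fixed $\epsilon$ cannot be improved to $2^{o(w)}N^{O(\log n)}$.*

**Proof:** See appendix.

We do not claim that small $w$ is necessary for tractability. Some dense Ising models, for example, are tractable because their interactions have approximately low rank (Koehler, Lee and Risteski 2022).

## 5 CONCLUSION

We showed that approximate inference needs to pay only for the treewidth that survives percolation, with no restriction on the potentials. Theorem 1 bounded the relaxation time of a sampler that tempers random separators, and Theorem 2 turned this into a guarantee for partition functions, marginals and samples. The result is theoretical, and we have not tested the algorithm numerically. Its bound is quasi-polynomial even on trees. It remains open whether the factor $\log n$ can be removed from the exponent, and where between $1/2$ and $6$ the best constant in the retention probability lies.

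## APPENDIX: PROOFS

**Proof of Lemma 1:** We use the following fact (Robertson and Seymour 1986). If $H$ has treewidth at most $w$ and $J\subseteq V$, then there is a set $Y$ with $|Y|\le w+1$ such that each component of $H-Y$ contains at most $|J|/2$ vertices of $J$.

For a piece $K$, find by exhaustive search the first such sets $Y$ for $J=K$ and $Y'$ for $J=\partial K$. Put $X(K)=(Y\cup Y')\cap K$. A child $K'$ is connected and avoids $Y$, so $|K'|\le|K|/2$. This bounds the depth.

We have $\partial K'\subseteq\partial K\cup X(K)$. A vertex of $\partial K'$ outside $Y\cup Y'$ lies in $\partial K$, and in the same component of $H-Y'$ as $K'$. Hence $|\partial K'|\le|\partial K|/2+2w+2$. Pieces of depth $0$ have empty boundary, so induction gives $|\partial K'|\le4w+4$. ∎

**Proof of Lemma 2:** Let $E$ be the event that $H=A_1\cup A_2\cup A_3$ has treewidth at most $w$ and $\mathcal P(H)\subseteq\mathcal L$. When the selection of patterns starts, $\Pr(E)\ge1/2$. Each deletion lowers this probability by less than $2\eta$. When the selection ends, therefore,

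$$\Pr(E)\ge\tfrac14,\qquad\Pr(E,\ \tau\in\mathcal P(H))\ge\eta\quad\text{for all }\tau\in\mathcal L .$$

We now prune further, for the analysis only. Start with $\mathcal G$ equal to the triples of positive probability in $E$. Define

$$r(\tau,A)=\Pr\big((A,A_2,A_3)\in\mathcal G,\ \tau\in\mathcal P(A\cup A_2\cup A_3)\big).$$

While $0<r(\tau,A)<\theta$ for some $\tau$ and $A$, remove from $\mathcal G$ the triples counted by $r(\tau,A)$, together with their permutations. This keeps $\mathcal G$ symmetric and removes mass at most $3\theta\Pr(A_1=A)$. No pair $(\tau,A)$ is used twice, so the total mass removed is at most $3M\theta=\eta/2$.

Let $\mathcal C_\tau$ consist of all subsets of the sets $A$ for which $r(\tau,A)\ge\theta$ at the end. This gives (c). If a surviving triple has $\tau\in\mathcal P(H)$, then by symmetry $r(\tau,A_i)>0$ for each $i$, and so $r(\tau,A_i)\ge\theta$. Together with the bound on the removed mass, this gives (a) and (b). ∎

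**Proof of Lemma 3:** Swapping preserves $F\cup F'$, so it preserves $C$ and is its own inverse. The two samples agree on $S$, and if $\sigma_1\neq\sigma_2$ their values on $X\setminus S$ are exchanged. Hence the outputs respect the clamps of $\sigma_2$ and $\sigma_1$ respectively. It remains to check that each factor $a$ contributes the same amount to the product of the two unnormalized weights before and after the swap.

If $a\notin F\cup F'$, it contributes $(1-p_a)^2$ both times. If $a\in F\cup F'$ meets $C$, then its scope lies in $C\cup S$, so its arguments, membership and exponent are all exchanged. If $a$ does not meet $C$, then its arguments and membership are unchanged, and it has the same exponent in both stacks. ∎

**Proof of Lemma 4:** Condition on $R$ and put $G=F\cup F'$. List the components in $W$ by least vertex, and pad the list with empty sets to get $C_1,\dots,C_n$. Swap them in this order. By Lemma 3, the pair obtained after any fixed number of swaps has law $\nu_\sigma\otimes\nu_\sigma$ and the same union $G$.

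If $G$ covers $W$, then each nonempty $C_i$ is the component of the marked vertex of some $\tau$ that fits $\sigma$ and has $G\in\mathcal C_\tau$. For a fixed $\tau$, swapping that component is one of the rules in (1). Summing over $\tau$, the $i$th squared increment of $f$ has expectation at most $M\Gamma_j$ on the covering event. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Proposition 1:** Fix $\sigma$ of height $j$ and a pattern $\tau=(j,D,X,u)$ that fits it. Write

$$S=S(\sigma),\qquad\sigma^\circ=\sigma+(\tau,\mathbf 1,0),\qquad\Lambda=\mathcal E+n^2M\,\Gamma_{j+1}.$$

For an extension $\rho$, the notation $f(\rho,z)$ means that the coordinates of $z$ in $X\setminus S$ are first overwritten by the clamps of $\rho$.

*Step 1: a common destination.* For each $A\in\mathcal C_\tau$ fix $\bar A$ as in Lemma 2(c). Given $A$, draw four independent layers $B_1,\dots,B_4$, conditioned on the event

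$$(\bar A,\ B_1\cup B_2,\ B_3\cup B_4)\in\mathcal G\quad\text{and}\quad\tau\in\mathcal P(\bar H),\tag{2}$$

where $\bar H=\bar A\cup B_1\cup\dots\cup B_4$. This event has probability at least $\theta$. Draw $y^\circ\sim\pi_{\sigma^\circ}$ independently, and let $F^\circ$ be $B_1$ thinned by $y^\circ$.

We claim the following. Let $\rho$ be in the family of $(\sigma,\tau)$, let $(x,F)\sim\nu_\rho$, let $R$ be any independent random set of factors, and put $A=F\cup R$. Then

$$\mathbb E\Big[\big(f(\rho,x)-f(\sigma^\circ,x[U(A\cup F^\circ)\leftarrow y^\circ])\big)^2;\ A\in\mathcal C_\tau\Big]\le\frac{e\,(3T+4)^2}{\theta}\,\Lambda .\tag{3}$$

To deduce the proposition, consider the pair in (1) before and after the swap. In each case apply (3) to the first sample, with $R$ the factor set of the second. Lemma 3 permits this after the swap. The set $A$ is the same in both cases, so we may use the same layers, $y^\circ$ and $F^\circ$. The configurations $x$ and $x[C\leftarrow y]$ agree outside $U(A)\subseteq U(A\cup F^\circ)$, so they have the same destination in (3). Thus the expectation in (1) is at most four times the right side of (3).

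*Step 2: the path.* If $\rho=\sigma$, first make the clamping move to $\sigma+(\tau,x_{X\setminus S},1)$. Its expected squared increment is at most $\mathcal E$. Given $x_{X\setminus S}=c$, the pair $(x,F)$ has law $\nu_{\sigma+(\tau,c,1)}$. At the price of one move, we may therefore assume that $\rho$ is an extension.

Let $\rho=\rho_0,\rho_1,\dots,\rho_r=\sigma^\circ$ be the stacks obtained by lowering the last $t$ to zero, so that $r\le T$. Draw $y_i\sim\pi_{\rho_i}$ independently. Let $F_i$ be $B_1$ thinned by $y_i$ if $r-i$ is even, and $B_2$ thinned by $y_i$ otherwise. We take $(y_r,F_r)=(y^\circ,F^\circ)$. Put

$$z_i=x[U(A\cup F_i)\leftarrow y_i],\qquad 0\le i\le r,$$

and put $\rho_{-1}=\rho$, $z_{-1}=x$ and $F_{-1}=\emptyset$.

Fix $i$ with $-1\le i<r$. Draw one more independent sample $\tilde y\sim\pi_{\rho_i}$, and let $\tilde F$ be $B_4$ thinned by $\tilde y$. Define

$$H=A\cup F_i\cup F_{i+1}\cup B_3\cup\tilde F,\qquad z=x[U(H)\leftarrow\tilde y],\qquad W=U(H)\setminus X .$$

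We pass from stage $i$ to stage $i+1$ in three moves:

$$(\rho_i,z_i)\ \to\ (\rho_i,z)\ \to\ (\rho_{i+1},z)\ \to\ (\rho_{i+1},z_{i+1}).\tag{4}$$

The whole path has at most $3T+4$ moves. By Cauchy–Schwarz, (3) follows if each move in (4) has expected squared increment at most $e\Lambda/\theta$ on the event $A\in\mathcal C_\tau$.

*Step 3: what the conditioning provides.* By (2), $\bar H$ has a piece $K$ of depth $j$ with $\partial K=D$, $X(K)=X$ and $u\in K$. Since $H\subseteq\bar H$ and $D\subseteq S$, we have $U(H)\subseteq K$. Hence every $u'\in W$ lies in a child $K'$ of $K$.

The pattern $\tau'=(j+1,\partial K',X(K'),u')$ belongs to $\mathcal P(\bar H)\subseteq\mathcal L$. It fits every extension, because $\partial K'\subseteq D\cup X$. By Lemma 2(a), $B_3\cup B_4\in\mathcal C_{\tau'}$. Consequently,

$$\text{every subset of }B_3\cup B_4\text{ covers }W,\text{ for both }\rho_i\text{ and }\rho_{i+1}.\tag{5}$$

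Let $\mathbb E^*$ denote expectation when the four layers are unconditioned and independent of $(x,F,R)$. For every nonnegative $\Phi$,

$$\mathbb E[\Phi;\ A\in\mathcal C_\tau]\le\theta^{-1}\,\mathbb E^*[\Phi].\tag{6}$$

Under $\mathbb E^*$, the objects $(x,F)$, $R$, $(y_i,F_i)$, $(y_{i+1},F_{i+1})$, $B_3$ and $(\tilde y,\tilde F)$ are independent, since no two of them use the same layer. Each pair has the law $\nu$ of its stack. The pair $(y_i,F_i)$ is absent when $i=-1$.

*Step 4: the middle move.* Work under $\mathbb E^*$ and condition on $R,F_i,F_{i+1},B_3$. Then $U(H)$ is a swap rule for $(x,F)$ and $(\tilde y,\tilde F)$, so $z\sim\pi_{\rho_i}$ by Lemma 3. The middle move is trivial or is a tempering move. By the small steps property, its expected squared increment is at most $e\mathcal E$. Now apply (6).

*Step 5: the first move.* Again work under $\mathbb E^*$. If $i\ge0$, condition on $R$ and swap $(x,F)$ with $(y_i,F_i)$ on $U(F\cup F_i\cup R)$. By Lemma 3 this produces $(z_i,G)\sim\nu_{\rho_i}$ and an independent second sample, whose factor set $G^*$ satisfies $G\cup G^*=F\cup F_i$. Their joint law does not depend on $R$. If $i=-1$, put $G=F$ and $G^*=\emptyset$. In both cases the objects $(z_i,G)$, $G^*$, $R$, $F_{i+1}$, $B_3$ and $(\tilde y,\tilde F)$ are independent.

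The set $G$ contains old edges, to which (5) does not apply. We trade it for new ones. Let $\alpha_a\le p_a$ be the conditional probability that $a\in G$ given $z_i$, and choose $\beta_a\in[0,1]$ with $(1-\alpha_a)(1-\beta_a)=1-p_a$. Using extra randomness, write

$$B_3=G'\cup G'',$$

where, given $z_i$, the sets $G,G',G''$ are independent and contain each factor independently with probabilities $\alpha_a,\alpha_a,\beta_a$ respectively. This is possible because such a union $G'\cup G''$ is a layer. We use the same splitting kernel under the conditioned law.

Whatever the values of $z_i$ and $G'$, the union $G\cup G''$ is also a layer. It follows that

$$(z_i,G'),\qquad(\tilde y,\tilde F),\qquad R'=G\cup G''\cup G^*\cup R\cup F_{i+1}$$

are independent, and that the first two have law $\nu_{\rho_i}$. Moreover $H=G'\cup\tilde F\cup R'$. So $W$ is determined by $G'\cup\tilde F$ and $R'$, and it is a union of components of $(G'\cup\tilde F)-S(\rho_i)$.

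The configuration $z_i$ agrees with $x$ outside $U(H)$ and with $\tilde y$ on $X\setminus S$. Hence $z_i[W\leftarrow\tilde y]=z$, and Lemma 4 gives

$$\mathbb E^*\Big[\big(f(\rho_i,z_i)-f(\rho_i,z)\big)^2;\ G'\cup\tilde F\text{ covers }W\Big]\le n^2M\,\Gamma_{j+1}.$$

Since $G'\cup\tilde F\subseteq B_3\cup B_4$, the covering event is certain under the conditioned law, by (5). Thus (6) bounds the first move by $\Lambda/\theta$.

*Step 6: the last move.* Repeat Step 5 with $i$ and $i+1$ exchanged. The only difference is that $(\tilde y,\tilde F)$ has law $\nu_{\rho_i}$ instead of $\nu_{\rho_{i+1}}$. The squared increment and the covering event depend on $\tilde y$ only through its unclamped coordinates. By the small steps property, changing this law costs a factor of at most $e$. This proves (3). ∎

**Proof of Theorem 1:** Since $\Gamma_h=0$ and $1/\theta=48M^2$, Proposition 1 gives $\Gamma_j\le(nMT)^{O(h)}\mathcal E$ for every $j$. Let $\bar f$ be the mean of $f(\emptyset,\cdot)$ under $\pi_\emptyset$, and define

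$$v_j=\max_{|\sigma|=j}\ \mathbb E_{\pi_\sigma}\big(f(\sigma,x)-\bar f\big)^2 .$$

To bound $v_0$, take independent samples $(x,F)$ and $(y,F')$ from $\nu_\emptyset$. Every vertex lies in a piece of depth $0$, so by Lemma 2(a) a double layer covers $V$ for the empty stack with probability at least $1/8$. By thinning, $F\cup F'$ covers $V$ with conditional probability at least $1/8$, for every $x$ and $y$. Lemma 4 with $W=V$ now gives

$$\tfrac18\cdot2v_0\le n^2M\,\Gamma_0 .$$

Next let $\rho=\sigma+(\tau,c,t)$ with $|\sigma|=j$. Take independent samples $(x,F)\sim\nu_\rho$ and $(y,F')\sim\nu_\sigma$. By thinning and Lemma 2(b), the event $F\cup F'\in\mathcal C_\tau$ has conditional probability at least $\eta/2$, for every $x$ and $y$. By Lemma 3, $x[U(F\cup F')\leftarrow y]$ has law $\pi_\sigma$. Therefore

$$\frac\eta2\,\mathbb E\big(f(\rho,x)-\bar f\big)^2\le\mathbb E\Big[\big(f(\rho,x)-\bar f\big)^2;\ F\cup F'\in\mathcal C_\tau\Big]\le2\Gamma_j+2v_j .$$

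So $v_{j+1}\le(4/\eta)(\Gamma_j+v_j)$, and every $v_j$ is at most $(nMT)^{O(h)}\mathcal E$.

With exact weights, the target is $\mu(\sigma,x)=\pi_\sigma(x)/Q$ and the Dirichlet form of the chain is $\mathcal E/(2Q^2)$. Since $\mathrm{var}_\mu(f)\le\max_jv_j$, the relaxation time is at most $Q^2(nMT)^{O(h)}$. Errors of a factor $2$ in the weights change the target pointwise by a factor of at most $4$, and the relaxation time by a factor of at most $16$. ∎

**Proof of Theorem 2:** If $\epsilon<q^{-n}$, enumerate all configurations. Otherwise $\log(1/\epsilon)=N^{O(1)}$.

Since the tables are rational, there is a computable $Z_{\min}=2^{-O(N)}$ such that $Z=0$ or $Z\ge Z_{\min}$. Choose $\ell=N^{O(1)}$ with $mq^ne^{-\ell}\le\epsilon Z_{\min}/10$. Replace each $g_a$ by $\max(g_a,e^{-\ell})$, keeping $p_a$ unchanged. The weight of each configuration increases by at most $me^{-\ell}$. If $Z>0$, this changes $Z$ by a factor of at most $1+\epsilon/10$, and $\pi$ by at most $\epsilon/10$ in total variation. If $Z=0$, the new partition function is below $Z_{\min}/10$. We report $0$ whenever the final estimate is below $Z_{\min}/2$.

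Run the algorithm of Figure 1 on the modified model. The selection of patterns has at most $M+1$ rounds. By Hoeffding's inequality, $M^{O(1)}\log(1/\epsilon)$ samples make all its estimates accurate with probability at least $1-\epsilon/10$.

At $s=0$ the estimates $\hat Z_\sigma$ are exact. Suppose that at stage $s$ they are within a factor $e^{\epsilon s/2}\le2$ of $Z^s_\sigma$. Under the target of the chain, each stack then has probability at least $1/(4Q)$, and each state has probability at least $q^{-n}e^{-m\ell}/(4Q)$. A lazy reversible chain is within $\delta$ of its target after a number of steps equal to its relaxation time times $\log(1/(\delta\mu_{\min}))$, where $\mu_{\min}$ is the least state probability. By Theorem 1, each run therefore needs $N^{O((w+1)\log n)}\log(1/\delta)$ steps.

Given the stack $\sigma$, the target law of $x$ is $\pi_\sigma$, and

$$\frac{Z_\sigma^{s+1/T}}{Z^s_\sigma}=\mathbb E_{\pi_\sigma}\!\left[\frac{\omega_\sigma^{s+1/T}(x)}{\omega^s_\sigma(x)}\right].$$

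The integrand lies in $[1/e,1]$. So $O(QT^2\epsilon^{-2}\log(QT/\epsilon))$ exact samples estimate all these ratios within a factor $e^{\epsilon/(2T)}$, with failure probability at most $\epsilon/(10T)$. Taking $\delta$ to be $\epsilon/10$ divided by the total number of runs accounts for inexact sampling. Induction on $s$ gives the estimate of $Z$.

At $s=1$, one of $O(Q\log(1/\epsilon))$ further runs ends with the empty stack, except with probability $\epsilon/10$. The first such run supplies the sample, and if there is none we return an arbitrary configuration.

Finally, a marginal is a ratio $Z'/Z$, where $Z'$ includes one extra unary indicator factor. Unary factors do not affect (W). Apply the algorithm to each of the $nq$ numerators and to $Z$, with $\epsilon/(2nq)$ in place of $\epsilon$. ∎

**Proof of Proposition 2:** Six layers retain a factor with probability at most $6p_a$. When we explore a component of the retained site–site factors, each site reveals a sum of independent Bernoulli variables with mean at most $6/7$. Chernoff's bound and a union bound show that, with probability at least $1/2$, all these components have size $O(\log n)$ and each hub is visited by $O(b+\log n)$ retained routes.

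Root the tree of hubs. Give each hub a bag containing itself, its parent, and both ends of every retained factor whose route visits it. For each component of the retained graph induced on the sites of that hub, attach a leaf bag consisting of the hub's bag and that component. Every retained factor lies in a bag. The bags containing a given variable are connected, because all routes of a site start at its hub. The width is $O(b+\log n)$. ∎

**Proof of Proposition 3:** (a) Take $k$ triangles sharing one vertex $v$, with binary variables. Give each edge weight $1$ if its ends agree and a fixed weight $\lambda\in(0,1)$ otherwise. An induced forest containing $v$ omits at least one vertex of each triangle. Choose one omitted vertex from each. Given $x_v$, these $k$ variables are independent, and each equals $x_v$ with probability $(1+\lambda^2)/(1+3\lambda^2)>1/2$.

In stationarity, their majority therefore equals $x_v$ both before and after the update, except with probability $e^{-\Omega(k)}$. These variables are not resampled, so one step changes $x_v$ with probability $e^{-\Omega(k)}$. Since $x_v$ is uniform, the sampler started from $\pi(\cdot\mid x_v=1)$ needs $e^{\Omega(k)}$ steps.

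(b) Consider binary variables on $\Delta$-regular graphs, with edge weight $1-p$ for agreement and $1$ for disagreement. For $\Delta\ge3$ and $2/\Delta<p<1$, approximating $Z$ within a constant factor is NP-hard under randomized reductions (Sly and Sun 2014). Choose a rational $\gamma>2$ with $\kappa\gamma<1$, put $p=\gamma/\Delta$, and fix a large $\Delta$. Then $\Delta(1-(1-p)^\kappa)<1$, so the retained components have size $O(\log n)$ with high probability. The modified theorem would apply with $w=O(\log n)$.

(c) Three-colouring a graph on $n$ vertices amounts to deciding whether $Z>0$ for a model that satisfies (W) with $w=n$. A $2^{o(n)}$ algorithm for this problem contradicts the hypothesis (Impagliazzo, Paturi and Zane 2001). ∎
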